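\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Limits of Local-Interaction Networks for Semi-Discrete
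First-Order Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case accuracy of local-interaction architectures for the
monotone centered discretization of first-order Hamilton--Jacobi--Bellman (HJB)
equations. For finite-range data on a line of $d$ coordinates, a sum of
functions of $k$ coordinates can always reach error and residual $O(d/k)$. This
rate is optimal. For an eikonal equation with one smooth nearest-neighbor
terminal cost, discretized with the least monotone viscosity, every such sum has
supremum error at least $cd/k$ when $k\le d/5$. The constant depends only on the
horizon, and in particular not on the shift size $h$. The interaction between
the two ends of the line does not decay with their distance, and at fixed $h$
the best feedback of radius $R$ loses $\Theta(d/R)$. The proof shows that a
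nonanticipating controller cannot keep a parity defect away from the Poisson
clocks of the scheme, however long the line is. For every strict monotonicity
margin, an exactly solvable problem has power-law interactions with an explicit
exponent. With a quadratic control penalty, the bound $cd/k$ persists up to
orders $k$ that are exponentially large in $1/h$.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Hamilton--Jacobi--Bellman equations, monotone
schemes, separable approximation, decaying sensitivity, controlled jump chains,
lower bounds

\medskip
\noindent\textbf{Mathematics Subject Classification:} 65M15, 41A63, 49L20,
60J27, 93A14

\section{Introduction}

Shifted residuals allow a neural value function to be trained against a monotone
discretization of a Hamilton--Jacobi--Bellman (HJB) equation without a grid
\cite{esteve}. Kim, Kim, Cho, and Kim \cite{kkck} represent the centered scheme
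with viscosity $Nh$ by a controlled jump chain and prove that the supremum of
the residual certifies the error. Their nonlinear computations reach $d=1024$
with sums of on-site and pair networks along a line of coordinates. The
nonlinear reference solution in those tests is manufactured to have this form.
We ask how small the certificate can be made when only the \emph{data} are
local. One might expect exponential convergence in the size of the local terms,
because the horizon is finite, the interaction graph is one-dimensional, and the
scheme adds independent noise to every coordinate. We show that this expectation
is false and find the exact worst-case rate.

\subsection{Contributions}

Let $V^{h,*}$ be the semi-discrete value function, and let $\cE_k(v)$ be the
uniform distance on $[-1,1]^d$ from $v$ to the sums of functions of at most $k$
coordinates. These coordinates need not be adjacent, and the number and form of
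the terms are unrestricted. Our main example is
\begin{equation}\label{eq:eikonal}
 \dot x=u\in[-1,1]^d,\qquad L=0,\qquad
 g(x)=-\sum_{1\le j\le(d-1)/2}\tanh x_{2j-1}\tanh x_{2j}\tanh x_{2j+1},
\end{equation}
discretized at the monotonicity threshold $N=1/2$. Theorem~\ref{thm:main} gives
\[
 c_T\,\frac dk\le\cE_k\bigl(V^{h,*}(T,\cdot)\bigr)\le C_T\,\frac dk
 \qquad(T>0,\quad0<h\le1,\quad1\le k\le d/5).
\]
The smallest residual certificate obeys the same bounds. The upper bound holds
for all finite-range Lipschitz data (Theorem~\ref{thm:upper}). In the same
example, sensitivity does not decay with distance (Corollary~\ref{cor:sens}),
and feedbacks of radius $R$ lose at least $c_Thd/R$ (Theorem~\ref{thm:policy}).

Two further examples treat larger viscosities. Let
$\rho=\sup\max_i|f_i|/(2N)$, where $f$ is the drift, so that monotonicity means
$\rho\le1$. For each $\rho\in(0,1]$ and each $h$ we solve one problem exactly
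and obtain $\cE_k\ge c\,d\,k^{-1-\alpha}$, where
$\rho\int_{1/2}^1t^{-\alpha}\dd t=1$ (Theorem~\ref{thm:margin}). Hence no fixed
margin, however large, and no horizon, however short, guarantees superalgebraic
convergence. For a problem with a quadratic control penalty and $h$-independent
data, Theorem~\ref{thm:quadratic} gives $\cE_k\ge d/(40k)-Cde^{-c/h}$ for every
monotone choice of $N$.

\subsection{Scope of the Results}

All bounds are in the supremum norm, which is the norm of the certificates in
\cite{kkck}. They do not address mean-square errors under a sampling
distribution, or architectures such as tensor trains and fully connected
networks that couple all coordinates. The results away from the threshold are
weaker than the main theorem. Theorem~\ref{thm:margin} uses data that oscillate
on the scale $h$ and has a larger exponent, and Theorem~\ref{thm:quadratic} is
informative only for $k$ up to a multiple of $e^{c/h}$.

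\section{Relation to Existing Locality Results and Lower Bounds}

Sperl, Saluzzi, Kalise, and Gr\"une \cite{sperl} construct separable
approximations of value functions, with exponential or algebraic rates, under an
assumption of decaying sensitivity. Decay is known for uniformly stabilizable
and detectable linear--quadratic networks \cite{shin}, for the zero solution of
a class of nonlinear problems \cite{gruene}, and for sparse stochastic
differential games under structural conditions \cite{cirant}. In discounted
networked Markov decision processes it is exponential for a fixed local policy
\cite{qu}, and polynomial upper bounds hold for the optimal policy under weak
interaction and entropy regularization \cite{lpi}. Our examples show that a
finite horizon and the noise of the scheme cannot replace such assumptions.

On the negative side, factored dynamics need not have factored value functions
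\cite{koller}, and there are complexity-theoretic obstructions to compact
representations \cite{allender}. An infinite-horizon linear--quadratic
counterexample to decay, which lacks uniform stabilizability, is given in
\cite{zhangli}. Correlation decay in one-stage decision networks is studied in
\cite{gamarnik}. When all decisions are simultaneous, or when $h=0$, long-range
dependence is easy to produce, since the controller can be made to compute a
ground state of a spin system. At fixed $h$ the coordinates move one at a time,
at uncontrolled random times, and a positive fraction never moves. We are not
aware of an earlier sharp approximation rate, or an example without decay, in
this setting.

Several ingredients are classical. The terminal cost in \eqref{eq:eikonal}
encodes frustration in the sense of spin glasses \cite{toulouse}. Testing
low-order functions against even and odd parity is the basic case of bounded
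indistinguishability \cite{bogdanov}. Locating a parity defect by bisection is
familiar from the communication games of \cite{kw}. The products in
Section~\ref{sec:exact} have the form of Jordan--Wigner strings, and the
subsolution in Section~\ref{sec:quadratic} imitates the Cole--Hopf formula. The
upper bound is a standard cutting argument. The new steps are the length- and
$h$-uniform cost of a defect (Lemmas~\ref{lem:trap} and~\ref{lem:cost}) and the
exact solution with a strict margin.

\section{Problem Formulation and Interaction Order}

\subsection{The Scheme and Its Jump Chain}

Let $U$ be a compact metric space, and let the drift $f(x,u)$, running cost
$L(x,u)$, and terminal cost $g(x)$ be bounded and continuous, with
$|f_i|\le2N$. Fix $T>0$ and $0<h\le1$, and write
\[
 D_iv(x)=\frac{v(x+he_i)-v(x-he_i)}{2h},\qquad
 \Delta_hv(x)=\sum_{i=1}^d\frac{v(x+he_i)-2v(x)+v(x-he_i)}{h^2},
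\]
with $\nabla_0^h=(D_1,\dots,D_d)$. In the time-to-go variable $\tau\in[0,T]$,
the Bellman residual is
\[
 \cR[W]=\partial_\tau W-Nh\Delta_hW
 -\min_{u\in U}\{f(x,u)\cdot\nabla_0^hW+L(x,u)\}.
\]
For a Borel feedback $\pi$, the frozen residual $\cR^\pi[W]$ is defined by
inserting $u=\pi(\tau,x)$ instead of minimizing.

We use the following facts from \cite[Section~4]{kkck}. The equations
$\cR[V]=0$ and $\cR^\pi[V]=0$ with $V(0,\cdot)=g$, integrated in $\tau$ at each
$x$, have unique bounded solutions $V^{h,*}$ and $V^{h,\pi}$. One has
$V^{h,*}\le V^{h,\pi}$, with equality for a Borel minimizing selector $\pi^*$.
Moreover,
\[
 V^{h,\pi}(\tau,x)=\E\Bigl[g(Y(\tau))
 +\int_0^\tau L\bigl(Y(t),\pi(\tau-t,Y(t))\bigr)\dd t\Bigr],\qquad Y(0)=x.
\]
Here the coordinates carry independent Poisson clocks $P_i(t)$ of rate
$\lambda=2N/h$. When clock $i$ rings, $Y_i$ moves by $\pm h$ with probabilities
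$\frac12(1\pm f_i/(2N))$, evaluated at the state before the jump and the control
chosen there. We realize these choices by independent uniform marks and let
$(\cF_t)$ be the filtration of clocks and marks. After any stopping time, the
clock increments are independent of the past, whatever the feedback.

A \emph{candidate} is a Borel function $W$ on $[0,T]\times\R^d$ that is $C^1$ in
$\tau$ and for which $\partial_\tau W$ and the differences
$W(\tau,x+he_i)-W(\tau,x)$ are bounded. The function $V^{h,*}$ is a candidate.
We record the whole-space form of the estimate in \cite[Corollary~7.2]{kkck}.

\begin{lemma}\label{lem:comp}
Let $W$ be a candidate with $W(0,\cdot)-g\le\eta$ and
$\cR[W](\tau,\cdot)\le\varphi(\tau)$, where $\eta\in\R$ and $\varphi$ is
continuous. Then $(W-V^{h,*})(\tau,\cdot)\le\eta+\int_0^\tau\varphi$. The
statement remains true with all three inequalities reversed, and both statements
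hold with $(\cR^\pi,V^{h,\pi})$ in place of $(\cR,V^{h,*})$.
\end{lemma}

\begin{proof}
The number of jumps is integrable, so Dynkin's formula gives
\[
 (W-V^{h,\pi})(\tau,x)=\E\Bigl[(W(0,\cdot)-g)(Y(\tau))
 +\int_0^\tau\cR^\pi[W](\tau-t,Y(t))\dd t\Bigr].
\]
This proves the frozen statements. For the upper Bellman bound, take $\pi=\pi^*$
and use $\cR^\pi[W]\le\cR[W]$. For the lower bound, take a Borel minimizing
selector for $W$ and use $V^{h,\pi}\ge V^{h,*}$.
\end{proof}

In particular, $\sup|W-V^{h,*}|$ is at most the certificate
\[
 \mathfrak C(W):=\sup|W(0,\cdot)-g|+T\sup|\cR[W]|.
\]

\subsection{Local Data and Local Candidates}

\begin{assumption}[Finite-range data]\label{ass:local}
One has $U=\prod_iU_i$, $f_i=f_i(x,u_i)$, $L=\sum_iL_i(x,u_i)$, and
$g=\sum_ig_i(x)$. The functions $f_i,L_i,g_i$ are continuous, are bounded by
$M$, depend on $x$ only through $(x_j)_{|j-i|\le r}$, and are $M$-Lipschitz in
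each $x_j$.
\end{assumption}

Problem \eqref{eq:eikonal} satisfies this assumption with $r=M=1$. Let $\cA_k$
be the space of finite sums of real functions that each depend on at most $k$
coordinates, and set
\[
 \cE_k(v)=\inf_{w\in\cA_k}\ \sup_{x\in[-1,1]^d}|v(x)-w(x)|.
\]
A candidate has \emph{order} $k$ if $W(\tau,\cdot)\in\cA_k$ for every $\tau$.
This covers sum-pooled networks of any width and depth whose receptive fields
contain $k$ coordinates. A feedback has \emph{radius} $R$ if $\pi_i(\tau,x)$
depends only on $\tau$ and $(x_j)_{|j-i|\le R}$.

\subsection{Gaps and Test States}\label{sec:test}

Call the odd indices \emph{spins} and the even indices \emph{bonds}. The
\emph{triples} are $E_j=\{2j-1,2j,2j+1\}$, $1\le j\le(d-1)/2$. For spins $p<q$,
the index interval $[p,q]$ is a \emph{gap} of $x$ if $x$ vanishes at the spins
strictly between $p$ and $q$ and at no other index of $[p,q]$. The gap is
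\emph{frustrated} if the product of its nonzero coordinates is negative. A sign
vector $\sigma\in\{\pm1\}^d$ is \emph{compatible} with $x$ if $\sigma_ix_i\ge0$
for all $i$ and $\prod_{i\in E_j}\sigma_i=1$ for all $j$.

Given $n\ge1$, form the $J=\lfloor(d-1)/(2n)\rfloor$ blocks
$[2n(l-1)+1,\,2nl+1]$, $1\le l\le J$. Each contains $n$ bonds, and different
blocks share no triple. A \emph{test state} equals $0$ at the spins interior to
a block, $\pm1$ at the bonds in a block, and $1$ elsewhere. Thus every block is
a gap. Let $\mu_+$ be uniform on the test states with no frustrated block, and
let $\mu_-$ be uniform on those with all blocks frustrated.

Functions of order below $n$ cannot separate these two measures.

\begin{lemma}\label{lem:test}
Every state in the support of $\mu_+$ has a compatible sign vector. If
$1\le k\le d/5$ and $n=k+1$, then $J\ge d/(10k)$, and every function $v$
satisfies
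\[
 \cE_k(v)\ge\frac12\Bigl(\int v\dd\mu_--\int v\dd\mu_+\Bigr).
\]
\end{lemma}

\begin{proof}
Set $\sigma_i=x_i$ where $x_i\ne0$. In each block, choose the interior spins
from left to right so that the first $n-1$ triples have product $1$. The last
triple then has product $1$ because the block is not frustrated.

Next, $2n\le4k\le d-1$, so $J\ge(d-1)/(8k)\ge d/(10k)$. Under either measure the
blocks are independent, and any $n-1=k$ bonds of one block are independent
uniform signs. Every $w\in\cA_k$ therefore has the same mean under $\mu_+$ and
$\mu_-$. Integrating $v-w$ against $\mu_--\mu_+$ gives the bound.
\end{proof}

\section{An Upper Bound by Cutting the Line}

Decoupling the line into short intervals gives a rate that is independent of the
discretization.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:local}, there is $C=C(r,M,T)$ such that, for every
$k\ge1$, some candidate $W$ of order $k$ and some feedback $\pi$ of radius $k-1$
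satisfy
\[
 \mathfrak C(W)\le C\,\frac dk,\qquad
 0\le V^{h,\pi}-V^{h,*}\le C\,\frac dk\quad\text{on }[0,T]\times\R^d.
\]
\end{theorem}

\begin{proof}
Put $M_r=(2r+1)M$ and
$G(\tau)=h^{-1}\max_i\sup_x|V^{h,*}(\tau,x+he_i)-V^{h,*}(\tau,x)|$. A shift by
$he_i$ changes the data at no more than $2r+1$ indices. Hence the candidate
$V^{h,*}(\tau,x+he_i)$ has initial mismatch at most $M_rh$ and residual at most
$M_rh(1+G(\tau))$ in modulus. Lemma~\ref{lem:comp} gives
$G(\tau)\le M_r+M_r\int_0^\tau(1+G)$, and so
\begin{equation}\label{eq:grad}
 1+|D_iV^{h,*}|\le1+G\le C_1:=(1+M_r)e^{M_rT}.
\end{equation}

Partition $\{1,\dots,d\}$ into intervals of at most $k$ indices, using at most
$d/k$ cuts. In $f_i,L_i,g_i$, replace by $0$ every coordinate outside the
interval containing $i$. This alters the data at no more than $2rd/k$ indices.
By uniqueness, the Bellman solution $W$ of the modified problem is the sum of
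the solutions on the intervals. It has order $k$ and a minimizing selector $\pi$
of radius $k-1$. The modified data satisfy Assumption~\ref{ass:local}, so $W$
satisfies \eqref{eq:grad}. With respect to the original data, it follows that
\[
 |W(0,\cdot)-g|\le\frac{4rMd}{k},\qquad
 |\cR[W]|,\ |\cR^\pi[W]|\le\frac{4rMC_1d}{k}.
\]
Lemma~\ref{lem:comp} now bounds both $|W-V^{h,*}|$ and $|W-V^{h,\pi}|$.
\end{proof}

\section{The Matching Lower Bound at the Monotonicity Threshold}

\subsection{Deficits in the Eikonal Problem}

Throughout this section the data are \eqref{eq:eikonal} and $N=1/2$. Each clock
has rate $1/h$, and the control $u_i=\pm1$ determines the direction of a jump.
Write $s=\tanh$. For the chain with initial state $x$ and horizon $\tau$, set
\[
 Z_i(t)=|x_i|+hP_i(t),\qquad
 \delta_j=\prod_{i\in E_j}s(Z_i(\tau))-\prod_{i\in E_j}s(Y_i(\tau)).
\]
The process $Z_i-|Y_i|$ starts at $0$ and is nondecreasing. Therefore each
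\emph{deficit} $\delta_j$ is nonnegative, and
\begin{equation}\label{eq:deficit}
 V^{h,\pi}(\tau,x)=V^+(\tau,x)+\sum_j\E\delta_j,\qquad
 V^+(\tau,x):=-\sum_j\E\prod_{i\in E_j}s(Z_i(\tau)).
\end{equation}
The function $V^+$ depends neither on $\pi$ nor on the signs of the $x_i$. If
$\sigma$ is compatible with $x$, the constant control $u=\sigma$ gives
$Y_i=\sigma_iZ_i$ and all deficits vanish. Thus
\begin{equation}\label{eq:compatible}
 V^{h,*}(\tau,x)=V^+(\tau,x)\quad\text{whenever $x$ has a compatible sign vector.}
\end{equation}

In a frustrated gap, some triple must be sacrificed or some sign must be
changed. A long gap typically contains many spins whose clocks never ring. A
controller who knew the clocks in advance could put the defect at one of them
and pay nothing. We show that a feedback cannot do this.

\subsection{Trapping an Adapted Interval}

The following estimate does not depend on the number of clocks.

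\begin{lemma}\label{lem:trap}
For every $T>0$ there are $a_0,p_0\in(0,1]$ with the following property. Let
$0<h\le1$, and let $m$ be an integer with $1\le m\le a_0/h+1$. Let $(I_t)$ be an
adapted, nonincreasing family of possibly empty sets of consecutive spins such
that $P_i(t)<m$ for all $i\in I_t$. Then $\Pp(I_{T/4}=\emptyset)\ge p_0$.
\end{lemma}

\begin{proof}
Choose an integer $B\ge10$ with $2^{1-B/2}\le1-e^{-T/16}$, and put
\[
 a_0=\min\Bigl\{1,\frac{T}{32(B+1)}\Bigr\},\qquad K=2^{Bm},\qquad
 t_j=2^{-j}T/4.
\]
Let $j\ge1$, and divide $(t_{j+1},t_j]$ into $m$ equal parts. Since $mh\le2$, a
given clock rings in every part with probability at least
\[
 \bigl(1-e^{-2^{-j}T/16}\bigr)^m
 \ge\bigl(2^{-j}(1-e^{-T/16})\bigr)^m\ge K^{-j/2},
\]
where the first inequality uses concavity. Suppose that
$|I_{t_{j+1}}|<K^{j+1}$ and $|I_{t_j}|\ge K^j$. Then $I_{t_{j+1}}$ contains a run
of $K^j$ consecutive spins, none of which rings $m$ times in $(t_{j+1},t_j]$.
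There are fewer than $K^{j+1}$ possible runs, and they are known at time
$t_{j+1}$. With $z=K^{j/2}\ge32^j$, the probability of this event is at most
\[
 K^{j+1}\bigl(1-K^{-j/2}\bigr)^{K^j}\le z^4e^{-z}\le z^{-1}\le32^{-j}.
\]
If $|I_{t_1}|\ge K$, the event occurs for the largest $j$ with
$|I_{t_j}|\ge K^j$, which exists because $d$ is finite. Summing over $j$ gives
$\Pp(|I_{T/8}|<K)\ge1/2$.

The set $I_{T/4}$ is empty if every clock of $I_{T/8}$ rings at least $m$ times
in $(T/8,T/4]$. On $\{|I_{T/8}|<K\}$, the conditional probability of this is at
least
\begin{equation}\label{eq:last}
 \Pp\bigl(\Pois(T/(8h))\ge m\bigr)^K.
\end{equation}
Markov's inequality applied to $2^{-\Pois(\theta)}$ gives
$\Pp(\Pois(\theta)<m)\le2^me^{-\theta/2}$. So \eqref{eq:last} is at least
\[
 1-2^{(B+1)m}e^{-T/(16h)}\ge1-2^{B+1}e^{-T/(32h)},
\]
which exceeds $1/2$ for $h$ below some $h_0(T)>0$. For $h_0\le h\le1$, both $m$
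and $K$ are bounded in terms of $T$, and the Poisson mean is at least $T/8$.
Then \eqref{eq:last} is again bounded below by a positive function of $T$.
\end{proof}

\subsection{The Cost of a Frustrated Gap}

Trapping turns frustration into a deficit that is independent of the length of
the gap.

\begin{lemma}\label{lem:cost}
There is $c_0=c_0(T)>0$ with the following property. Let $0<h\le1$,
$T/2\le\tau\le T$, and $0<a\le a_0$. Let $[p,q]$ be a frustrated gap of $x$
whose nonzero coordinates have modulus at least $a$. Then, for every Borel
feedback,
\[
 \sum_{E_j\subset[p,q]}\E\delta_j\ge c_0a.
\]
\end{lemma}

\begin{proof}
Set $m=\lceil a/h\rceil$. We attach permanent labels $\sigma_i=\pm1$ to indices
of $[p,q]$. An index with $x_i\ne0$ receives the label $\sgn x_i$ at time $0$.
An interior spin receives the label $\sgn Y_i$ immediately after its $m$th ring,
with $\sgn0=1$.

We track an interval, initially $[p,q]$, whose end spins are labeled, whose
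interior spins are unlabeled, and whose labels have product $-1$. When an
interior spin receives a label, it splits the interval into two parts that share
this spin. The products over the two parts multiply to $-1$, so exactly one part
has product $-1$. We keep that part. The set $I_t$ of interior spins of the
tracked interval satisfies the hypotheses of Lemma~\ref{lem:trap}. When $I_t$ is
empty, the tracked interval is a triple whose labels have product $-1$.

Call a labeled index \emph{reversed} at time $t$ if $\sigma_iY_i(t)\le0$. At the
first time $t$ at which $i$ is reversed,
\begin{equation}\label{eq:reversed}
 |Y_i(t)|\le h,\qquad Z_i(t)-|Y_i(t)|\ge a.
\end{equation}
Indeed, if $x_i=0$, then $Y_i$ takes values in $h\Z$, so $Y_i(t)=0$ and
$Z_i(t)\ge mh\ge a$. If $x_i\ne0$, then $Y_i$ has just reached or crossed $0$,
and $hP_i(t)\ge|x_i|+|Y_i(t)|$.

Let $\zeta$ be the first time at which $I_t$ is empty or some index is reversed.
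By Lemma~\ref{lem:trap}, $\Pp(\zeta\le T/4)\ge p_0$. On this event, select a
triple $E_j\subset[p,q]$ as follows. If an index is reversed at time $\zeta$,
take the leftmost triple in $[p,q]$ containing it. Otherwise take the tracked
interval. The choice is $\cF_\zeta$-measurable. Consider the event
\begin{equation}\label{eq:good}
 T/8\le h\bigl(P_i(\tau)-P_i(\zeta)\bigr)\le2T+1\qquad\text{for all }i\in E_j.
\end{equation}
Given $\cF_\zeta$, the three increments are independent Poisson variables with
mean in $[T/(4h),T/h]$. The conditional probability of \eqref{eq:good} is
therefore at least some $p_1(T)>0$. For small $h$ this follows from Chebyshev's
inequality. For the remaining $h\le1$, the interval $[T/8,2T+1]$ contains a
bounded integer multiple of $h$, and the means range over a compact subset of
$(0,\infty)$.

On \eqref{eq:good} we have $s(Z_i(\tau))\ge\beta:=s(T/8)$ for $i\in E_j$.
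Suppose first that some $i\in E_j$ is reversed by time $\tau$. Its first
reversal occurs no earlier than $\zeta$. By \eqref{eq:reversed},
\eqref{eq:good}, and the monotonicity of $Z_i-|Y_i|$, we get
$|Y_i(\tau)|\le2T+2$ and $Z_i(\tau)\ge|Y_i(\tau)|+a$. Hence
\[
 \delta_j\ge\beta^2\bigl[s(Z_i(\tau))-s(|Y_i(\tau)|)\bigr]
 \ge\beta^2s'(2T+3)\,a.
\]
If no index of $E_j$ is reversed by time $\tau$, then $E_j$ is the tracked
interval and its terminal signs equal its labels. Their product is $-1$, so
$\delta_j\ge\beta^3$. All other deficits are nonnegative, and the lemma follows
with $c_0=p_0p_1\beta^3s'(2T+3)$.
\end{proof}

\subsection{Value Functions and Certificates}

Summing over blocks shows that cutting the line is optimal up to a constant.

\begin{theorem}\label{thm:main}
For every $T>0$ there are $c_T,C_T>0$ such that problem \eqref{eq:eikonal} with
$N=1/2$ satisfies
\[
 c_T\,\frac dk\le\cE_k\bigl(V^{h,*}(T,\cdot)\bigr)
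 \le\inf_{W\text{ of order }k}\mathfrak C(W)\le C_T\,\frac dk
\]
for all $0<h\le1$ and $1\le k\le d/5$.
\end{theorem}

\begin{proof}
Use the test states with $n=k+1$. The function $V^+(T,\cdot)$ takes a single
value on them. By \eqref{eq:compatible}, $V^{h,*}(T,\cdot)$ equals this value on
the support of $\mu_+$. On the support of $\mu_-$ it is larger by at least
$c_0a_0J$, by \eqref{eq:deficit} for $\pi^*$ and Lemma~\ref{lem:cost} with
$a=a_0$ in each block. Lemma~\ref{lem:test} gives the first inequality with
$c_T=c_0a_0/20$. The other two follow from Lemma~\ref{lem:comp} and
Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
The localized certificate of \cite[Corollary~7.2]{kkck} dominates the error on
its inner box. It therefore obeys the same lower bound whenever that box
contains $[-1,1]^d$, for any training method. A candidate $g+\tau F$, in which
$F$ is a sum of pair energies of arbitrary radius, has order $3$. For $d\ge15$
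its error is at least $c_Td/3$, whereas $|V^{h,*}|\le d/2$.
\end{remark}

A single long gap shows that the two ends of the line interact at order one.

\begin{corollary}\label{cor:sens}
Let $d\ge3$ be odd. Let $v(y,z)$ be the value of $V^{h,*}(T,\cdot)$ at the state
with $x_1=y$, $x_d=z$, all other spins $0$, and all bonds $1$. Then, for all
$0<h\le1$,
\[
 v(1,-1)+v(-1,1)-v(1,1)-v(-1,-1)\ge2c_0a_0.
\]
\end{corollary}

\begin{proof}
The four states have the same value of $V^+$. Apply \eqref{eq:compatible} when
$y=z$, and Lemma~\ref{lem:cost} on $[1,d]$ when $y=-z$.
\end{proof}

The $\gamma$-decaying sensitivity property of \cite[Definition~2.1]{sperl} on
$[-1,1]^d$ bounds the left side by $4\gamma(d-1)$, with distance measured along
the line. It therefore fails for every dimension-independent $\gamma$ that tends
to zero.

\subsection{Local Feedbacks}

A local feedback must make its first move before it can learn the parity of the
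block.

\begin{theorem}\label{thm:policy}
For problem \eqref{eq:eikonal} with $N=1/2$, there is $c=c(T)>0$ such that, for
$0<h\le1$ and integers $1\le R\le d/9$, every feedback of radius $R$ satisfies
\[
 \sup_{x\in[-1,1]^d}\bigl(V^{h,\pi}-V^{h,*}\bigr)(T,x)\ge c\,h\,\frac dR.
\]
\end{theorem}

\begin{proof}
Use blocks with $n=4R$, so that $J\ge d/(18R)$, and draw the initial state from
$\mu_+$. By \eqref{eq:deficit} and \eqref{eq:compatible}, the mean loss is
$\sum_j\E\delta_j$.

Fix a block $[p,p+8R]$, and call a spin $i$ central if $p+2R<i<p+6R$. There are
$2R-1$ central spins among $8R+1$ indices. With probability at least
$(1-e^{-T/2})/9$, the first ring in the block occurs by time $T/2$ at a central
spin $i$. Condition on all clocks and marks, and assume this event. The control
$\pi_i$ reads only coordinates of the block, none of which has moved, and it
does not read the bonds $p+1$ and $p+8R-1$. Changing the signs of both of these
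bonds preserves $\mu_+$ and the direction of the jump. It also changes whether
the new gap $[p,i]$ is frustrated. That gap is thus frustrated with conditional
probability $1/2$.

Immediately after the jump, $Z_l=|Y_l|$ for every index $l$ of the block. The
deficits in the block are therefore those of the chain restarted at that time.
The strong Markov property and Lemma~\ref{lem:cost} with $a=a_0h$ show that the
block contributes at least $(1-e^{-T/2})c_0a_0h/18$. Sum over the blocks.
\end{proof}

Together with Theorem~\ref{thm:upper}, this gives the order $d/R$ at each fixed
$h$.

\section{Lower Bounds with a Strict Monotonicity Margin}

Identity \eqref{eq:compatible} requires the controller to choose the direction
of each jump. With a strict margin both directions have positive probability, so
different constructions are needed.

\subsection{An Exactly Solvable Problem with Power-Law Interactions}
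\label{sec:exact}

Fix $N>0$ and $0<\rho\le1$. Let $d=2n$, group the coordinates into cells
$(y_j,z_j)$, $1\le j\le n$, and let $\omega=\pi/(2h)$, where $\pi$ now denotes
the circle constant. Put
\[
 A_j=\sin\omega(y_j+z_j),\qquad B_j=\sin\omega(y_j-z_j),\qquad
 C_j=\tfrac12(\cos2\omega y_j+\cos2\omega z_j),
\]
and consider the problem
\begin{equation}\label{eq:trig}
 \dot y_j=u_j,\quad|u_j|\le2N\rho,\qquad\dot z_j=0,\qquad L=0,\qquad
 g=-\sum_{j=1}^{n-1}B_jA_{j+1}.
\end{equation}
It satisfies Assumption~\ref{ass:local} with $r=2$ and with $M$ depending on $h$
and $N$. Recall that $\lambda=2N/h$, and define $\phi_1,\phi_2,\dots$
recursively by
\begin{equation}\label{eq:ode}
 \lambda^{-1}\phi_l'=\rho\sum_{j=1}^{l-1}\min\{\phi_j,\phi_{l-j}\}-2(l+1)\phi_l,
 \qquad\phi_1(0)=1,\quad\phi_l(0)=0\ \ (l\ge2).
\end{equation}
By induction on $l$, each $\phi_l$ is positive for $\tau>0$. On the lattice
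$h\Z^d$, call cell $j$ odd or even according to the parity of $(y_j+z_j)/h$. The
\emph{pattern} of a state is the list of these parities.

The Bellman equation reduces to \eqref{eq:ode} up to a function of the pattern.

\begin{lemma}\label{lem:exact}
For problem \eqref{eq:trig}, on $[0,T]\times h\Z^d$,
\[
 V^{h,*}=\Theta-\sum_{1\le p<q\le n}\phi_{q-p}(\tau)\,S_{pq},\qquad
 S_{pq}:=B_pC_{p+1}\cdots C_{q-1}A_q,
\]
where $\Theta$ depends only on $\tau$ and the pattern.
\end{lemma}

\begin{proof}
On the lattice, the Bellman equation is the Lipschitz differential equation
\begin{equation}\label{eq:lattice}
 \partial_\tau V=Nh\Delta_hV-\lambda\rho\sum_jh|D_{y_j}V|
\end{equation}
in $\ell^\infty(h\Z^d)$. It suffices to exhibit a solution of the stated form.

Let $\hat A_j=\cos\omega(y_j+z_j)$ and $\hat B_j=\cos\omega(y_j-z_j)$, so that
$\hat A_j\hat B_j=C_j$. In an odd cell, $A_j$ and $B_j$ are signs and
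$\hat A_j=\hat B_j=C_j=0$. In an even cell, $A_j=B_j=0$ and
$\hat A_j,\hat B_j,C_j$ are signs. Since $\omega h=\pi/2$, each of
$A_j,B_j,C_j$ is an eigenfunction of $Nh\Delta_h$ with eigenvalue $-2\lambda$,
and
\[
 hD_{y_j}A_j=\hat A_j,\qquad hD_{y_j}B_j=\hat B_j,\qquad D_{y_j}C_j=0.
\]
In particular, $Nh\Delta_hS_{pq}=-2\lambda(q-p+1)S_{pq}$. For
$\Phi=\sum_{p<q}\phi_{q-p}S_{pq}$ we obtain
\[
 hD_{y_j}\Phi=\sum_{p<j}\phi_{j-p}\,B_pC_{p+1}\cdots C_{j-1}\hat A_j
 +\sum_{q>j}\phi_{q-j}\,\hat B_jC_{j+1}\cdots C_{q-1}A_q.
\]
This vanishes if cell $j$ is odd. If cell $j$ is even, only the nearest odd cell
$p$ to its left and the nearest odd cell $q$ to its right contribute. If either
is missing, the modulus depends only on $\tau$ and the pattern. If both exist,
the sum is $\phi_{j-p}\epsilon+\phi_{q-j}\epsilon'$ for two signs with
$\epsilon\epsilon'=S_{pq}$. For $b,b'\ge0$,
\[
 |b\epsilon+b'\epsilon'|=\max\{b,b'\}+\min\{b,b'\}\,\epsilon\epsilon'.
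\]
Thus, in all cases,
\[
 h|D_{y_j}\Phi|=\Xi_j+\sum_{p<j<q}\min\{\phi_{j-p},\phi_{q-j}\}\,S_{pq},
\]
where $\Xi_j$ is continuous in $\tau$ and otherwise depends only on the pattern.

Functions of the pattern form a finite-dimensional space that is preserved by
$\Delta_h$ and annihilated by every centered difference. In this space, solve
$\partial_\tau\Theta=Nh\Delta_h\Theta-\lambda\rho\sum_j\Xi_j$ with
$\Theta(0)=0$. By \eqref{eq:ode}, $\Theta-\Phi$ solves \eqref{eq:lattice} with
initial value $g$.
\end{proof}

The two terms in \eqref{eq:ode} both carry a factor of order $l$, and their
balance selects a power law.

\begin{theorem}\label{thm:margin}
Let $\alpha\ge2$ be the solution of $\rho\int_{1/2}^1t^{-\alpha}\dd t=1$. There
are $c,C>0$, depending only on $\rho$ and $NT/h$, such that
\begin{equation}\label{eq:power}
 c\,l^{-\alpha}\le\phi_l(T)\le C\,l^{-\alpha}\qquad(l\ge1),
\end{equation}
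and problem \eqref{eq:trig} satisfies
\[
 \cE_k\bigl(V^{h,*}(T,\cdot)\bigr)\ge c\,d\,k^{-1-\alpha}\qquad(1\le k\le d/8).
\]
\end{theorem}

\begin{proof}
To prove \eqref{eq:power}, rescale time so that $\lambda=1$. The right side of
\eqref{eq:ode} is positively homogeneous, and it is nondecreasing in
$\phi_1,\dots,\phi_{l-1}$. Subsolutions and supersolutions can therefore be
compared with $\phi_l$ by induction on $l$. Write $\kappa(t)=\max\{t,1-t\}$. The
function $\kappa^{-\alpha}$ is Lipschitz and $\rho\int_0^1\kappa^{-\alpha}=2$,
so there is $C_2$ with
\begin{equation}\label{eq:riemann}
 \Bigl|\rho\sum_{j=1}^{l-1}\kappa(j/l)^{-\alpha}-2(l+1)\Bigr|\le C_2
 \qquad(l\ge1).
\end{equation}
Hence $e^{C_2\tau}l^{-\alpha}$ is a supersolution, which gives the upper bound.

For the lower bound, let $w_l=\tau-T/2+l^{-1/2}$ and
$\psi_l=l^{-\alpha}\max\{w_l,0\}$. The sequence $\psi_l$ is nonincreasing in
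$l$. Where $w_l>0$,
\[
 \min\{\psi_j,\psi_{l-j}\}=l^{-\alpha}\kappa(j/l)^{-\alpha}
 \Bigl[w_l+l^{-1/2}\bigl(\kappa(j/l)^{-1/2}-1\bigr)\Bigr].
\]
The quantity $\kappa(j/l)^{-1/2}-1$ is nonnegative, and it is at least $1/7$
when $l/4\le j\le3l/4$. By \eqref{eq:riemann}, there are $c_1>0$ and $l_0$ such
that, for $l\ge l_0$,
\[
 \rho\sum_{j=1}^{l-1}\min\{\psi_j,\psi_{l-j}\}-2(l+1)\psi_l
 \ge l^{-\alpha}\bigl(c_1\sqrt l-C_2(T+1)\bigr)\ge l^{-\alpha}=\psi_l'.
\]
Where $w_l<0$, the subsolution inequality is trivial. Increase $l_0$ so that
$\psi_l(T/4)=0$ for $l\ge l_0$. By positivity, there is $\eps>0$ with
$\phi_l\ge\eps\psi_l$ on $[T/4,T]$ for all $l<l_0$. Comparison extends this to
every $l$, and so $\phi_l(T)\ge\eps(T/2)l^{-\alpha}$.

For the approximation bound, let $J'=\lfloor(n-1)/(k+2)\rfloor$. Since $n\ge4k$,
we have $J'\ge d/(16k)$. Set the cells $1+i(k+2)$, $0\le i\le J'$, to $(h,0)$,
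where $A_j=B_j=1$. Set each cell between them to $(0,0)$ or $(h,h)$, where
$C_j=1$ or $-1$, respectively. Set the remaining cells to $(0,0)$. All these
states have the same pattern. By Lemma~\ref{lem:exact}, $V^{h,*}(T,\cdot)$ equals
a constant minus $\phi_{k+2}(T)$ times the sum of $J'$ products, each of $k+1$
signs $C_j$. Take the uniform measures under which all products are $+1$, and
all are $-1$. They have the same marginals on any $k$ cells. As in
Lemma~\ref{lem:test}, $\cE_k(V^{h,*}(T,\cdot))\ge J'\phi_{k+2}(T)$.
\end{proof}

\begin{remark}
Multiplying $g$ by a positive constant multiplies $V^{h,*}$ by the same
constant. The power law thus survives arbitrarily weak coupling, as well as
arbitrarily weak control and short horizons.
\end{remark}

\subsection{Quadratic Control Penalties}\label{sec:quadratic}

The preceding problems have bang--bang minimizers. The next one has bounded
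smooth data and a unique Lipschitz selector, as assumed in \cite{ttz}. Let
$\chi$ be smooth, odd, nondecreasing, and equal to $1$ on $[T/2,\infty)$. Let
$\psi$ be smooth, even, and compactly supported, with $\psi(z)\ge-|z|$
everywhere and equality for $T/2\le|z|\le1+3T/2$. With the triples of
Section~\ref{sec:test}, consider
\begin{equation}\label{eq:quadratic}
 \dot x=u\in[-1,1]^d,\qquad L=\tfrac12|u|^2,\qquad
 g(x)=\sum_i\psi(x_i)+\sum_j\Bigl(1-\prod_{i\in E_j}\chi(x_i)\Bigr).
\end{equation}

A soft minimum over sign vectors takes the place of the deficit identity.

\begin{theorem}\label{thm:quadratic}
For every $T>0$ and $N\ge1/2$ there are $c,C>0$, independent of $d$, $k$, and
$h$, such that problem \eqref{eq:quadratic} satisfies
\[
 \cE_k\bigl(V^{h,*}(T,\cdot)\bigr)\ge\frac{d}{40k}-C\,d\,e^{-c/h}
 \qquad(0<h\le1,\quad1\le k\le d/5).
\]
\end{theorem}

\begin{proof}
Use the test states with $n=k+1$. They all have the same $\ell^1$ norm $|x|_1$.

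Let $x$ be in the support of $\mu_+$, and use a compatible sign vector $\sigma$
as a constant control. Then $\xi_i=\sigma_iY_i(T)$ has mean $|x_i|+T$, and
$(\xi_i-|x_i|)/h$ is the difference of independent Poisson variables with means
$(N\pm\frac12)T/h$. By Chernoff's bound, $\xi_i$ is within $T/2$ of its mean
except with probability $Ce^{-c/h}$. When it is, $\psi(Y_i(T))=-\xi_i$ and
$\chi(Y_i(T))=\sigma_i$. The second moment of $\xi_i$ is bounded, so the
Cauchy--Schwarz inequality controls the exceptional event in each term of $g$.
Adding the running cost $dT/2$ and adjusting $c,C$ gives
\begin{equation}\label{eq:plus}
 V^{h,*}(T,x)\le-\frac{dT}2-|x|_1+Cde^{-c/h}.
\end{equation}

For a lower bound, let $\nu(\sigma)$ be the number of triples on which $\sigma$
has product $-1$. Put $\eps=1/(4N)\le1/2$, $\gamma=\eps/h$, and
\[
 W(\tau,x)=-\frac{d\tau}2
 -\frac1\gamma\log\sum_{\sigma\in\{\pm1\}^d}e^{\gamma(\sigma\cdot x-\nu(\sigma))}.
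\]
Keeping only the term $\sigma=\sgn x$ shows that $W(0,\cdot)\le g$. Let
$b_i\in[-1,1]$ be the mean of $\sigma_i$ under the normalized weights in this
sum. Then
\[
 W(\tau,x\pm he_i)-W(\tau,x)=-\gamma^{-1}\log(\cosh\eps\pm b_i\sinh\eps),
\]
so $W$ is a candidate. Convexity of $\artanh$ on $[0,1)$ and the bound
$\sinh^2\eps\le2\eps^2$ give
\begin{gather*}
 |D_iW|=\eps^{-1}\artanh(|b_i|\tanh\eps)\le|b_i|,\\
 -Nh\Delta_hW=\frac N\eps\sum_i\log\bigl(1+(1-b_i^2)\sinh^2\eps\bigr)
 \le\frac12\sum_i(1-b_i^2).
\end{gather*}
The minimum in the residual is at least $-\frac12\sum_i|D_iW|^2$. Therefore
$\cR[W]\le0$, and Lemma~\ref{lem:comp} gives $W\le V^{h,*}$.

Now let $x$ be in the support of $\mu_-$, and write
\[
 \sigma\cdot x-\nu(\sigma)=|x|_1-H(\sigma),\qquad
 H(\sigma)=\nu(\sigma)+2\,\#\{i:\sigma_ix_i<0\}.
\]
Every block contains a triple with product $-1$ or an index with
$\sigma_ix_i<0$, and an index lies in at most two blocks. Hence $H\ge J$. The
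set of these triples and the set of these indices together determine $\sigma$,
by solving from left to right in each block. Consequently,
\[
 \sum_\sigma e^{-\gamma H(\sigma)}
 \le e^{-\gamma J/2}\sum_\sigma e^{-\gamma H(\sigma)/2}
 \le e^{-\gamma J/2}\bigl(1+e^{-\gamma/2}\bigr)^{2d},
\]
and, since $\gamma^{-1}\le4N$,
\begin{equation}\label{eq:minus}
 V^{h,*}(T,x)\ge-\frac{dT}2-|x|_1+\frac J2-8Nd\,e^{-1/(8Nh)}.
\end{equation}
Insert \eqref{eq:plus} and \eqref{eq:minus} into Lemma~\ref{lem:test}.
\end{proof}

\section{Discussion and Conclusion}

For finite-range data on a line, the worst-case error of order-$k$ architectures
is $\Theta(d/k)$, uniformly in $h$, and so is their best residual certificate.
An error of $\eps$ per coordinate can thus require terms that couple
$\Omega(1/\eps)$ coordinates. The Poisson-tail estimate of \cite{kkck} localizes
the scheme in the \emph{values} of the coordinates. Corollary~\ref{cor:sens}
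shows that no corresponding general estimate localizes it in their
\emph{indices}.

Two questions remain. With a fixed strict margin and fixed $h$, the worst-case
rate lies between $d\,k^{-1-\alpha}$ and $d\,k^{-1}$, and we do not know its
exponent. With a Lipschitz selector, Theorem~\ref{thm:quadratic} leaves room for
exponential convergence at fixed $h$, but it can begin only at orders that are
exponentially large in $1/h$.

\end{document}
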